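\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cl}{\mathfrak{cl}_\tau}
\newcommand{\B}{\mathfrak{B}}

\title{On Distinguishability of Hypotheses:\\ a Short Proof of the Closure Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of probability measures that are relatively compact for setwise convergence admit uniformly consistent tests exactly when their closures are disjoint. We give a short proof of this criterion in the form stated by Ermakov (2013), including the exponential error bounds when only one set is relatively compact. Necessity follows from the definition of compactness, Fubini's theorem and the monotone class theorem. It needs no dominating measure, uniform integrability or sequential compactness. The criteria for Poisson mean measures and for $L_2$-bounded sets of densities and intensities follow from the same argument.
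\end{abstract}

\section{Introduction}

Distinguishability of two hypotheses means that both error probabilities can be made uniformly small by taking a large sample. Its study goes back to Hoeffding and Wolfowitz \cite{hw} and to Le Cam and Schwartz \cite{ls}, whose general criterion involves the product measures of all orders. Ermakov \cite[Theorem 2.1]{e13} stated a criterion that involves only the law of one observation: relatively compact hypotheses are distinguishable if and only if their setwise closures are disjoint. Recent work gives criteria of other kinds, through finitely additive measures \cite{lrr} or for tests with open decision regions \cite{bo26}.

The difficult half of Ermakov's theorem is necessity. One must show that on a compact set of measures the power of a test based on $n$ observations is a continuous function of the law of one observation. The proof in \cite{e13} rests on G\"anssler's description of setwise compact sets \cite[Theorem 2.6]{ga}, a result of Dunford--Pettis and Eberlein--\v Smulian type. It is used first to pass to convergent sequences, and then to obtain a dominating measure with uniformly integrable densities, which are truncated. The later treatment \cite[Theorem 4.1]{e14} quotes the continuity itself from Proposition 1 of \cite{ls}. Related necessary conditions of Dembo and Peres \cite{dp} and Kleijn \cite{kl} start from integrability assumptions on densities; see the account in \cite{bo26}.

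Our purpose is to prove the continuity without this compactness theory. We show that bounded convergence holds uniformly over the $n$th powers of a compact set of measures. The proof is an induction on $n$ with one open cover at each step. The monotone class theorem then carries continuity from rectangles, where it is obvious, to all tests.

The contribution is this proof, not the statements, and its ingredients are classical. The open cover is the one in Dini's theorem. Integrating out one variable at a time is the usual way to construct product measures, and it also occurs in \cite[Lemma 3.1]{e13}. The continuity statement is closely related to the theorem of Ducho\v n and Kluv\'anek \cite{dk} on products of vector measures. For sufficiency we keep the idea of \cite{dp,e13}, a test based on finitely many empirical averages, and only shorten its execution.

We use the following setup. The law of the data depends on a parameter $\theta\in\Theta$, and $H_0:\theta\in\Theta_0$ is tested against $H_1:\theta\in\Theta_1$, both sets being nonempty. A test $K_n$ is a $[0,1]$-valued function of $n$ independent observations, measurable for the product $\sigma$-field. Put
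$$
\alpha(K_n)=\sup_{\theta\in\Theta_0}E_\theta K_n,\qquad
\beta(K_n)=\sup_{\theta\in\Theta_1}E_\theta(1-K_n).
$$
The hypotheses are \emph{distinguishable} if for each $a\in(0,1)$ there are tests with $\alpha(K_n)<a$ and $\beta(K_n)\to0$. It is enough that both errors tend to zero, since finitely many tests can be replaced by $0$. The hypotheses are \emph{indistinguishable} if $\alpha(K_n)+\beta(K_n)\ge1$ for every $n$ and every test $K_n$.

The main theorem is stated in subsection \ref{s21}, and section \ref{s3} contains its whole proof. Subsections \ref{s22} and \ref{s23} give the Poisson and $L_2$ versions, which are proved in section \ref{s4}. The other results of \cite{e13}, on the weak topology, discernibility, Gaussian noise and deconvolution, are not treated here.

We write $Qf=\int f\,dQ$ and $Q^n$ for the $n$-fold product of $Q$. A function of zero variables is a number $f$, and $Q^0f=f$. The cardinality of a finite set $F$ is $|F|$.

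\section{Main Results}

\subsection{Testing hypotheses on the law of an independent sample}\label{s21}

Let $(\Omega,\B)$ be any measurable space, for instance a Hausdorff space with its Borel sets as in \cite{e13}. Let $\Theta$ be the set of probability measures on it, and let $X_1,\dots,X_n$ be independent with law $P\in\Theta$. The $\tau$-topology, or topology of setwise convergence, is generated by the maps $P\mapsto P(B)$, $B\in\B$. A set $\Psi\subset\Theta$ is relatively compact if its closure $\cl(\Psi)$ in this topology is compact.

\begin{thm}[{\cite[Theorem 2.1]{e13}}]\label{main}\leavevmode

{\sl i.} If both $\Theta_0$ and $\Theta_1$ are relatively compact and $\cl(\Theta_0)\cap\cl(\Theta_1)\ne\emptyset$, then $H_0$ and $H_1$ are indistinguishable.

{\sl ii.} If at least one of $\Theta_0,\Theta_1$ is relatively compact and $\cl(\Theta_0)\cap\cl(\Theta_1)=\emptyset$, then $H_0$ and $H_1$ are distinguishable. Moreover, there are tests $K_n$ and constants $c>0$, $n_0$ such that
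\begin{equation}\label{exp}
\alpha(K_n)\le e^{-cn}\quad\text{and}\quad\beta(K_n)\le e^{-cn}\qquad\text{for all } n>n_0.
\end{equation}
\end{thm}

\noindent{\sl Example} 2.1. In {\sl i}, compactness of one set is not enough. This is seen from Peres's example of the discontinuity of $P\mapsto P^2$ (see \cite[8.10.116]{bog}). Let $P$ be Lebesgue measure on $[0,1]$, let $\Theta_0=\{P\}$, and let $\Theta_1$ consist of the laws carried by a single coset of $\mathbb Q$. Take a finite Borel partition of $[0,1]$, and let $B_1,\dots,B_m$ be its cells of positive measure. By the Lebesgue density theorem each $B_j+\mathbb Q$ has full measure in $\mathbb R$. So some coset contains points $x_j\in B_j$ for all $j$. The law with mass $P(B_j)$ at $x_j$ lies in $\Theta_1$ and agrees with $P$ on the partition. Hence $P\in\cl(\Theta_1)$. Yet the test that rejects when $X_1-X_2\in\mathbb Q$ has both errors equal to zero.

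\subsection{Testing hypotheses on a Poisson mean measure}\label{s22}

Now let $\Theta$ be the set of finite measures on $(\Omega,\B)$, with the $\tau$-topology defined in the same way. We observe independent Poisson processes $\kappa_1,\dots,\kappa_n$ with mean measure $\mu\in\Theta$.

\begin{thm}[{\cite[Theorem 2.9]{e13}}]\label{poisson}
Both parts of Theorem \ref{main} hold in this model.
\end{thm}

\subsection{Testing hypotheses on a density or an intensity in $L_2$}\label{s23}

Let $\nu$ be a finite measure and $V$ a closed subspace of $L_2(\nu)$. Let $\Theta_0,\Theta_1\subset V$ be sets of densities $dP/d\nu$ in the model of subsection \ref{s21}, or sets of intensities $d\mu/d\nu$ in the model of subsection \ref{s22}. Write $W_i$ for the weak closure of $\Theta_i$, and $\Pi_\Gamma$ for the orthogonal projection on a subspace $\Gamma$.

\begin{thm}\label{l2}
Let $\Theta_0$ and $\Theta_1$ be bounded in $L_2(\nu)$. If $\Pi_\Gamma W_0\cap\Pi_\Gamma W_1=\emptyset$ for some finite dimensional subspace $\Gamma\subset V$, then $H_0$ and $H_1$ are distinguishable. Otherwise they are indistinguishable.
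\end{thm}

\noindent{\sl Remark} 2.1. This is the criterion of \cite{e00} for densities and of \cite[Theorem 2.11]{e13} for intensities, with the closures read as weak closures. Norm closures would not do. On $(0,1)$ the densities
$$
f_j(x)=1+\tfrac12\sin(2\pi jx)+\tfrac1{2j}\cos(2\pi x),\qquad j\ge1,
$$
form a norm closed set, and each has a nonzero projection on $\cos(2\pi x)$, unlike the density $1$. But $f_j\to1$ weakly, so $\{1\}$ and $\{f_1,f_2,\dots\}$ are indistinguishable.

\section{Proof of the Theorem of subsection \ref{s21}}\label{s3}

Besides Fubini's theorem we use two textbook facts.

\emph{Monotone class theorem} \cite[Theorem 3.14]{wi}. Let $\mathcal H$ be a vector space of bounded functions containing the constants and the indicators of the sets of a $\pi$-system $\mathcal A$. Suppose that $f\in\mathcal H$ whenever $f$ is bounded and $0\le f_k\uparrow f$ with $f_k\in\mathcal H$. Then $\mathcal H$ contains all bounded $\sigma(\mathcal A)$-measurable functions.

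\emph{Hoeffding's inequality} \cite{ho}. If $Z$ is binomial with parameters $n,p$ and $\delta>0$, then $\Pr(|Z/n-p|\ge\delta)\le2e^{-2n\delta^2}$.

\medskip
In the next two lemmas $\Psi$ is a nonempty $\tau$-compact set of probability measures.

\begin{lemma}\label{bc}
If measurable functions $f_k:\Omega^n\to[0,1]$ tend to $0$ at every point, then $\sup_{Q\in\Psi}Q^nf_k\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. It suffices to show that $Q_k^nf_k\to0$ for every sequence $Q_k\in\Psi$. The functions
$$
g_k(x)=Q_k^{n-1}f_k(x,\cdot),\qquad x\in\Omega,
$$
are measurable with values in $[0,1]$, and they tend to $0$ at every $x$ by the induction hypothesis. Fix $\epsilon>0$. The sets $B_m=\bigcup_{k\ge m}\{g_k>\epsilon\}$ decrease to $\emptyset$. Hence the open sets $\{Q:Q(B_m)<\epsilon\}$ increase with $m$ and cover $\Psi$, so one of them contains $\Psi$. For this $m$ and all $k\ge m$, Fubini's theorem gives
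\begin{equation}\label{key}
Q_k^nf_k=Q_kg_k\le\epsilon+Q_k(B_m)<2\epsilon.
\end{equation}
Since $\epsilon$ is arbitrary, $Q_k^nf_k\to0$.
\end{proof}

\begin{lemma}\label{cont}
For every bounded measurable $f:\Omega^n\to\mathbb R$, the map $Q\mapsto Q^nf$ is continuous on $\Psi$.
\end{lemma}

\begin{proof}
The bounded measurable $f$ with this property form a vector space $\mathcal H$. It contains the constants and the indicators of measurable rectangles, because $Q^n(A_1\times\dots\times A_n)=Q(A_1)\cdots Q(A_n)$. Let $0\le f_k\uparrow f\le C$ with $f_k\in\mathcal H$ and $C>0$. By Lemma \ref{bc} applied to $(f-f_k)/C$, we have $Q^nf_k\to Q^nf$ uniformly on $\Psi$. So $f\in\mathcal H$, and the monotone class theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of {\sl i} in Theorem \ref{main}]
Let $P$ belong to both closures and let $K_n$ be a test. By Lemma \ref{cont}, $Q\mapsto Q^nK_n$ is continuous on the compact set $\cl(\Theta_0)\cup\cl(\Theta_1)$. Therefore $\alpha(K_n)\ge P^nK_n$ and $\beta(K_n)\ge1-P^nK_n$. Adding these gives $\alpha(K_n)+\beta(K_n)\ge1$.
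\end{proof}

\begin{proof}[Proof of {\sl ii} in Theorem \ref{main}]
By symmetry we may assume that $\cl(\Theta_0)$ is compact. For a finite nonempty family $F\subset\B$ put
$$
d_F(P,Q)=\max_{B\in F}|P(B)-Q(B)|,\qquad d_F(P,\Theta_i)=\inf_{Q\in\Theta_i}d_F(P,Q).
$$
The open balls of these pseudometrics form a base of the $\tau$-topology. So the open sets $\{P:d_F(P,\Theta_1)>2\delta\}$, over all $F$ and all $\delta>0$, cover the complement of $\cl(\Theta_1)$. Finitely many of them cover $\cl(\Theta_0)$. Taking the union $F$ of their families and the least of their $\delta$'s, we get
\begin{equation}\label{sep}
d_F(P,Q)>2\delta\qquad\text{for all }P\in\Theta_0,\ Q\in\Theta_1.
\end{equation}
Let $\hat P_n$ be the empirical measure, and let $K_n$ be the indicator of the event
\begin{equation}\label{test}
d_F(\hat P_n,\Theta_0)>\delta .
\end{equation}
It is measurable, being a function of finitely many integer counts. If $P\in\Theta_0\cup\Theta_1$ is the true law and $d_F(\hat P_n,P)<\delta$, then $K_n$ decides correctly, by \eqref{sep} and the triangle inequality. By Hoeffding's inequality both errors are thus at most $2|F|e^{-2n\delta^2}$. This gives \eqref{exp} with $c=\delta^2$ and $n_0=\delta^{-2}\log(2|F|)$.
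\end{proof}

\section{Proofs of the Theorems of subsections \ref{s22} and \ref{s23}}\label{s4}

\begin{proof}[Proof of {\sl i} in Theorem \ref{poisson}]
On the compact set $\Psi=\cl(\Theta_0)\cup\cl(\Theta_1)$ the continuous function $\mu\mapsto\mu(\Omega)$ is bounded by some $M\ge1$. Lemmas \ref{bc} and \ref{cont} remain true for $\Psi$. The only changes are that $0\le g_k\le M^{n-1}$ and that the bound in \eqref{key} becomes $(M+M^{n-1})\epsilon$.

The processes $\kappa_1,\dots,\kappa_n$ can be generated by taking one Poisson process with mean measure $n\mu$ and giving its points independent uniform labels from $\{1,\dots,n\}$. For a test $K_n$, let $K_{n,l}(x_1,\dots,x_l)$ be its average over the $n^l$ labellings of the points $x_1,\dots,x_l$. This is a measurable function with values in $[0,1]$ that does not depend on $\mu$, and
$$
E_\mu K_n=e^{-n\mu(\Omega)}\sum_{l=0}^\infty\frac{n^l}{l!}\,\mu^lK_{n,l}.
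$$
The $l$th term of the series is continuous on $\Psi$ by Lemma \ref{cont} and is at most $(nM)^l/l!$. Hence $\mu\mapsto E_\mu K_n$ is continuous on $\Psi$. Evaluating at a common point of the closures gives $\alpha(K_n)+\beta(K_n)\ge1$, as before.
\end{proof}

\begin{proof}[Proof of {\sl ii} in Theorem \ref{poisson}]
Assume by symmetry that $\cl(\Theta_0)$ is compact, and put $L=2+\sup_{\mu\in\Theta_0}\mu(\Omega)<\infty$. The derivation of \eqref{sep} applies unchanged to finite measures. Enlarging $F$ and decreasing $\delta$, we may assume that $\Omega\in F$ and $\delta\le1$. Use the test \eqref{test} with $\hat\mu_n=(\kappa_1+\dots+\kappa_n)/n$ in place of $\hat P_n$.

If $Z$ is Poisson with mean $nm$, where $m\le L$, then for $|t|\le1$
$$
Ee^{t(Z-nm)}=\exp\{nm(e^t-1-t)\}\le e^{nLt^2}.
$$
Markov's inequality with $t=\pm\delta/(2L)$ gives
\begin{equation}\label{tail}
\Pr(|Z/n-m|\ge\delta)\le2e^{-n\delta^2/(4L)}.
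\end{equation}
So if $\mu(\Omega)\le L$, the error probability is at most $2|F|e^{-n\delta^2/(4L)}$. If $\mu(\Omega)>L$, then $\mu\in\Theta_1$, and an error forces $\hat\mu_n(\Omega)\le L-2+\delta\le L-\delta$. Poisson laws increase stochastically with the mean, so the probability of this event is bounded by \eqref{tail} with $m=L$. Thus \eqref{exp} holds with $c=\delta^2/(8L)$ and $n_0=c^{-1}\log(2|F|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{l2}]
The sets $W_i$ are bounded and weakly closed in a Hilbert space, hence weakly compact. They lie in $V$ and consist of densities, respectively intensities, since these conditions define closed convex sets. The map $\lambda\mapsto\lambda\,d\nu$ is injective, and it is continuous from the weak topology to the $\tau$-topology because indicators belong to $L_2(\nu)$. As the $\tau$-topology is Hausdorff, the image of $W_i$ is the $\tau$-closure of the image of $\Theta_i$, and it is compact. By Theorems \ref{main} and \ref{poisson}, the hypotheses are distinguishable if $W_0\cap W_1=\emptyset$ and indistinguishable otherwise.

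If $\Pi_\Gamma W_0\cap\Pi_\Gamma W_1=\emptyset$ for some $\Gamma$, then $W_0\cap W_1=\emptyset$. Conversely, let $W_0\cap W_1=\emptyset$. The set of differences $W_0-W_1$ is a weakly compact subset of $V\setminus\{0\}$. It is therefore covered by finitely many of the weakly open sets $\{u:\int uh\,d\nu\ne0\}$, $h\in V$. The span $\Gamma$ of these finitely many $h$ satisfies $\Pi_\Gamma W_0\cap\Pi_\Gamma W_1=\emptyset$.
\end{proof}

\end{document}
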